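# Posterior Asymptotics for MultiGraphex Models with Latent Features under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian inference in sparse random graph models in which every vertex carries a sociability, as in the model of Caron and Fox, and a latent feature such as a community or a position. The observed graphs need not come from the model. We show that the posterior distribution solves two variational problems in turn. The edges determine the interaction kernel and the features of the high-degree vertices. The sparsity parameter and the feature distribution are then fitted to the neighbourhood of a typical vertex. There is a dichotomy for the sparsity parameter. With a Dirichlet prior on the feature distribution, the posterior finds the true sparsity exponent under a condition on the degrees alone, for every prior on kernels with fixed positive bounds. With an identifiable kernel and a smooth parametric family of feature distributions of less than full dimension, the posterior is consistent within the model, but arbitrarily small departures from the model make it settle on a wrong exponent. The proofs rest on an explicit non-asymptotic approximation of the likelihood.

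## 1. Introduction

Network models built on exchangeable random measures, known as graphex or multigraphex processes [3, 4, 5, 18], produce growing graphs with $N$ vertices and of the order of $N^{2/(1+\alpha)}$ edges. The number $\alpha\in(0,1)$ is the sparsity exponent. In the model of Caron and Fox [5] it is a parameter, denoted $\sigma$, and can be inferred from a single graph. Naulet, Rousseau and Caron [13] proved that this inference survives misspecification: under a condition on the degree sequence, the posterior distribution of $\sigma$ concentrates at the true exponent.

The model of [5] describes nothing but the degrees. To describe structure as well, one gives each vertex a latent feature: a block [9], a vector of community affiliations [17], or a position in space. The degrees are then no longer sufficient. The likelihood becomes an integral over the features of all the vertices, and the one-dimensional saddlepoint analysis of [13] does not apply.

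The growth of vertex and degree counts in graphex processes is well understood [6], and $\alpha$ can be estimated directly from such counts [14]. Generalized posteriors have been proposed for misspecified latent space models [11]. For graphex models with latent features, however, we know of no result on the limit of the posterior, even in the well-specified case.

We determine this limit, and use it to decide when the robustness found in [13] persists.

1. If the feature distribution $F$ has a Dirichlet prior, robustness persists, however badly the latent structure describes the data (Theorem 1). This also holds for the binary likelihood used with simple graphs, which [13] does not treat.
2. For a compact family of feature densities, the posterior concentrates on the solutions of a two-stage variational problem (Theorem 2).
3. If $F$ lies in a smooth parametric family that is not saturated, and the kernel is identifiable, robustness fails near every regular parameter value (Theorem 3). For continuous features this covers smooth families of every finite dimension. The error can be large: for any $\alpha$, a two-community model can report an exponent arbitrarily close to $0$ (Section 3.2).

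The reason is a selection effect. Isolated vertices are not observed, and the features of the observed vertices have a law proportional to $\lambda(u)^\sigma F(du)$, where $\lambda(u)$ measures how strongly the feature $u$ attracts edges. So $\sigma$ governs both the degrees and the features. An unrestricted $F$ absorbs the factor $\lambda^\sigma$, much as an unrestricted covariate law absorbs the sampling bias of a case-control study [15]. With a restricted $F$, the posterior uses $\sigma$ to repair the fit of the features.

Two further ingredients are classical. The function $\lambda$ is a Sinkhorn scaling [16], whose stability comes from a contraction argument of the kind used in [8]. The first variational problem is a population version of the degree-corrected profile likelihood [10], and we treat it by uniform convergence, as in [2, 19]. The likelihood approximation (Theorem 4), the second variational problem and the dichotomy are, to our knowledge, new.

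Section 2 describes the models and states the results. Section 3 checks the assumptions for multigraphex processes and gives examples. Section 4 contains the proofs.

**Notations.** The data are multigraphs $\mathcal G_t$ on $\{1,\dots,N\}$ without isolated vertices, with $n_{ij}$ edges between $i$ and $j$. We put $A_{ij}=n_{ij}$ for $i\ne j$, $A_{ii}=2n_{ii}$, and
$$D_i=\sum_jA_{ij},\qquad D=\sum_iD_i,\qquad p_i=D_i/D,\qquad D_{\max}=\max_iD_i .$$
The index $t$ is usually omitted, and limits are as $t\to\infty$. For a measure $M$ we write $M(f)=\int f\,dM$, and $\|M\|$ for its total variation norm. For a function $\kappa$ of two variables, $\kappa M(u)=\int\kappa(u,v)M(dv)$ and $\kappa(M,M)=M(\kappa M)$. The space $\mathcal P(\cdot)$ of probability measures carries the weak topology, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Positive constants $c,C$ may change from line to line.

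## 2. Main results

Fix a compact metric space $U$ of features and a constant $K\geq1$. A *kernel* is a symmetric Borel function $\kappa:U^2\to[1/K,K]$. Let
$$\rho_{\sigma,\tau}(dw)=\frac{w^{-1-\sigma}e^{-\tau w}}{\Gamma(1-\sigma)}\,dw .$$
Given a size $s>0$ and $F\in\mathcal P(U)$, the model draws a Poisson process $\{(w_i,u_i)\}$ with intensity $s\,\rho_{\sigma,\tau}(dw)F(du)$. It then draws independent counts
$$n_{ij}\sim\mathrm{Poisson}\big(2w_iw_j\kappa(u_i,u_j)\big)\ \ (i<j),\qquad n_{ii}\sim\mathrm{Poisson}\big(w_i^2\kappa(u_i,u_i)\big),\tag{1}$$
and deletes the isolated vertices.

If $U$ is a point and $\kappa=1$, this is the model of [5]. A finite $U$ gives the undirected form of the block model of [9]. A compact $U\subset(0,\infty)^q$ with the scalar product gives the overlapping community model of [17], with bounded scores and no exponential tilting. The bounds on $\kappa$ are used throughout, so the gamma-distributed block rates of [9] and scores of [17] are covered only after truncation.

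Under the prior $\Pi$, the parameters $\sigma,\tau,s,F,\kappa$ are independent. We always assume that:

- $\sigma\in[-K,1)$, and its prior charges every open subinterval of $(0,1)$;
- $\tau\in[1/K,K]$;
- $s\sim\mathrm{Gamma}(a,b)$ with $a,b>0$;
- $\kappa$ is a jointly measurable random kernel.

As in [13], the graphs are deterministic unless stated otherwise.

### 2.1. Posterior concentration under a Dirichlet prior

For $\sigma\in(0,1)$, the Karlin–Rouault distribution and its log-likelihood are
$$\pi_\sigma(j)=\frac{\sigma\,\Gamma(j-\sigma)}{j!\,\Gamma(1-\sigma)}=\frac\sigma j\prod_{k=1}^{j-1}\Big(1-\frac\sigma k\Big),\qquad \ell_t(\sigma)=\frac1N\sum_i\log\pi_\sigma(D_i).$$
Let $\hat\alpha_t$ be the maximizer of $\ell_t$.

**Assumption 1.** $N\to\infty$, $N/D\to0$, $\log D=o(N)$, and $\hat\alpha_t\to\alpha\in(0,1)$.

Apart from the convention for loops, this is implied by Assumption 1 of [13]. The latter also requires $D\sim CN^{2/(1+\alpha)}$, which makes $\alpha$ the sparsity exponent. The same relation holds for the processes of Section 3.

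**Theorem 1 (Robustness).** *Let Assumption 1 hold. Let $F$ be a Dirichlet process with any finite nonzero base measure $H$, and let $\kappa$ have any prior.*

*(i) For every $\delta>0$,*
$$\limsup N^{-1}\log\Pi(|\sigma-\alpha|>\delta\mid\mathcal G_t)\le-\delta^2/2 .$$

*(ii) Suppose that $\mathcal G_t$ has no multiple edges and that $D_{\max}\log N=o(N)$. Let $\Pi^{\mathrm b}(\cdot\mid\mathcal G_t)$ be the posterior in the binary model, where only the variables $\min(n_{ij},1)$ are observed. Then $\Pi^{\mathrm b}(|\sigma-\alpha|>\delta\mid\mathcal G_t)\to0$ for every $\delta>0$.*

Nothing is assumed about where the edges are, and the pair $(U,\kappa)$ may be unrelated to the data. Under other priors on $F$, the qualitative distinction between the sparse and dense regimes still holds.

**Proposition 1.** *Let $F$ and $\kappa$ have any priors.*

*(i) Under Assumption 1, $\Pi(\sigma\le\varepsilon\mid\mathcal G_t)\to0$ for some $\varepsilon>0$.*

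*(ii) If $N\to\infty$, $\log D=o(N)$ and $N^{-1}\sum_i\log D_i\to\infty$, then $\Pi(\sigma>\varepsilon\mid\mathcal G_t)\to0$ for every $\varepsilon>0$.*

### 2.2. Limit of the posterior for a compact family of feature distributions

The limit of $\sigma$ now depends on more than the degrees. We therefore assume that the edges, and the neighbourhoods of typical vertices, have limits.

**Assumption 2.** Assumption 1 holds and $D_{\max}=o(D)$. There are a compact metric space $X$, marks $x_1,\dots,x_N\in X$, measures $\gamma_0,S\in\mathcal P(X)$, and a continuous symmetric $k_0\ge0$ on $X^2$ with $k_0\gamma_0\equiv1$, such that $\sum_ip_i\delta_{x_i}\to\gamma_0$,
$$\sup_{f,g\in[0,1]^N}\Big|\sum_{i,j}\Big(\frac{A_{ij}}D-p_ip_jk_0(x_i,x_j)\Big)f_ig_j\Big|\to0,\tag{2}$$
and, for every $j\ge1$,
$$\sup_{f\in[0,1]^N}\Big|\frac1N\sum_{i:D_i=j}\prod_lf_l^{A_{il}}-\pi_\alpha(j)\int\Big(\sum_lp_lk_0(x,x_l)f_l\Big)^jS(dx)\Big|\to0.\tag{3}$$

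By (2), $k_0$ describes the edges once the degrees are accounted for. By (3), a typical vertex behaves as if it had a Karlin–Rouault degree and a mark drawn from $S$, and chose its neighbours independently according to $k_0$. Thus $\gamma_0$ describes the high-degree vertices and $S$ the typical ones. No relation between the two is assumed.

**Assumption 3.** $F=fH$, where $H\in\mathcal P(U)$ is fixed and has full support. The prior of $f$ has as support a compact set $\mathcal F\subset C(U)$ of strictly positive densities. The prior of $\kappa$ has as support a compact set $\mathcal K\subset C(U^2)$ of kernels.

A positive function $\lambda$ on $U$ is a *scaling* of a measure $q$ if
$$\lambda(u)=\int\frac{\kappa(u,v)}{\lambda(v)}\,q(dv)\qquad\text{for all }u\in U.\tag{4}$$
We then put $\bar\kappa(u,v)=\kappa(u,v)/(\lambda(u)\lambda(v))$, so that $\bar\kappa q\equiv1$. Lemma 1 below gives existence and uniqueness. For $\gamma\in\mathcal P(X\times U)$, the symbols $\lambda$ and $\bar\kappa$ refer to its second marginal $\gamma_U$. We summarize the latent features by $\gamma_t=\sum_ip_i\delta_{(x_i,u_i)}$.

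*First stage.* Let $\mathcal M$ be the set of maximizers of
$$\Phi(\gamma,\kappa)=\iint k_0(x,y)\log\bar\kappa(u,v)\,\gamma(dx,du)\,\gamma(dy,dv)$$
over $\kappa\in\mathcal K$ and over $\gamma$ with first marginal $\gamma_0$. This problem involves neither $\sigma$ nor $F$.

*Second stage.* Call *star* a degree $J$ together with the features $V_1,\dots,V_J$ of $J$ neighbours. Given $(\gamma,\kappa)\in\mathcal M$, the data and the model each define a law of stars.

- For the data, $J\sim\pi_\alpha$ and $x\sim S$ are independent. The $V_l$ are then independent with law $\int_Xk_0(x,y)\gamma(dy,dv)$.
- For the model, $J\sim\pi_\sigma$ and $u\sim G_{\sigma,F}:=\lambda^\sigma F/F(\lambda^\sigma)$ are independent. The $V_l$ are then independent with law $\bar\kappa(u,v)\gamma_U(dv)$.

Put
$$h_j(v_1,\dots,v_j)=\log\frac{\int\prod_l\bar\kappa(u,v_l)\,G_{\sigma,F}(du)}{\int\prod_l\bar\kappa(u,v_l)\,H(du)}.$$
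These functions are bounded uniformly in $j$ and in the parameters, because $\log(dG_{\sigma,F}/dH)$ is. Define
$$\Psi(\sigma,f;\gamma,\kappa)=-\mathrm{KL}(\pi_\alpha\|\pi_\sigma)+\sum_{j\ge1}\pi_\alpha(j)\int S(dx)\int h_j(v)\prod_{l=1}^jk_0(x,y_l)\,\gamma(dy_l,dv_l).\tag{5}$$
When the Kullback–Leibler divergence from the first law of stars to the second is finite, it equals $-\Psi$ plus a term free of $(\sigma,f)$.

Let $\mathcal L$ be the set of $(\sigma,f,\gamma,\kappa)$ such that $(\gamma,\kappa)\in\mathcal M$ and $(\sigma,f)$ maximizes $\Psi(\cdot\,;\gamma,\kappa)$ over $(0,1)\times\mathcal F$.

**Theorem 2 (Limit of the posterior).** *Under Assumptions 2 and 3, $\mathcal L$ is nonempty and compact. For every open set $O\supset\mathcal L$,*
$$\Pi\big((\sigma,f,\gamma_t,\kappa)\in O\mid\mathcal G_t\big)\to1 .$$

This is the counterpart of Berk's theorem [1] for these models. The single divergence of the classical theorem is replaced by two, which act on the scales $D$ and $N\ll D$.

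### 2.3. Parametric models: the well-specified case and its neighbourhood

**Assumption 4.** Assumption 3 holds with $\mathcal F=\{f_\eta:\eta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and $d\geq0$. Write $F_\eta=f_\eta H$.

(a) The map $\eta\mapsto f_\eta\in C(U)$ is continuous and injective. It is differentiable at an interior point $\eta_0$, with linearly independent partial derivatives.

(b) The kernel $\kappa_0\in\mathcal K$ is identifiable up to relabelling. That is, suppose that $\kappa\in\mathcal K$, $\varphi:U\to U$ and $r:U\to(0,\infty)$ satisfy
$$\kappa(\varphi(x),\varphi(y))=r(x)r(y)\kappa_0(x,y)\quad\text{for all }x,y.$$
Then $\kappa=\kappa_0$, $r\equiv1$, and $\varphi$ is a homeomorphism that maps the family $\{F_\eta\}$ onto itself. We call such a $\varphi$ a *symmetry*.

Fix $\alpha\in(0,1)$ and $\tau_0>0$. For a Borel function $\chi$ with $|\chi|<1$, let $P_\chi$ be the law of the graphs generated by (1) with kernel $\kappa_0$ and intensity
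$$t\,(1+\chi(w,u))\,\rho_{\alpha,\tau_0}(dw)F_{\eta_0}(du).$$
The marks $x_i$ are now the true features. The law $P_0$ belongs to the model.

**Theorem 3 (Consistency and fragility).** *Let Assumption 4 hold.*

*(i) Under $P_0$, the posterior of $(\sigma,F,\gamma_t,\kappa)$ concentrates in probability on the set of points $(\alpha,\ \varphi_*F_{\eta_0},\ (\mathrm{id},\varphi)_*\gamma_0,\ \kappa_0)$, where $\varphi$ is a symmetry.*

*(ii) Suppose that $U$ has more than $d+1$ points. For every $\varepsilon\in(0,1)$ there are $\delta>0$ and a function $\chi$, with $|\chi|\le\varepsilon$ and $\chi=0$ for $w>\varepsilon$, such that in $P_\chi$-probability*
$$D\sim CN^{2/(1+\alpha)},\qquad\hat\alpha_t\to\alpha,\qquad\text{but}\qquad\Pi(\sigma>\alpha+\delta\mid\mathcal G_t)\to1 .$$
*The same holds with $\sigma<\alpha-\delta$, for another such $\chi$.*

The condition on $U$ is the natural one. If $U$ has exactly $d+1$ points, the $d$-dimensional family is saturated, and a Dirichlet prior on the simplex is robust by Theorem 1. The model of [5] is saturated, with $d=0$. If $U$ is infinite, no finite $d$ suffices.

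Theorems 2 and 3 concern the likelihood (1). Unlike [13], we do not study $\tau$ and $s$, or the asymptotic shape of the posterior.

## 3. The special case of multigraphex processes

### 3.1. Multigraphex processes satisfy Assumption 2

Let $X$ be a compact metric space, $H_0\in\mathcal P(X)$, and let $k>0$ be continuous and symmetric on $X^2$. Consider an intensity
$$\nu(dw,dx)=w^{-1-\alpha}g(w,x)\,dw\,H_0(dx).$$
We assume that $g\geq 0$ is bounded, that $g(w,x)\to g_0(x)$ as $w\to0$, that $H_0(g_0)>0$, and that $\int w^2d\nu<\infty$. Sociability and mark may be dependent, and $(X,k)$ need not be related to the fitted model. Put
$$m(dx)=\int w\,\nu(dw,dx),\qquad\mu=2km,\qquad c_0=m(\mu).$$

**Proposition 2.** *Generate $\mathcal G_t$ by (1), with kernel $k$ and intensity $t\nu$. Then, in probability, $D\sim c_0t^2$ and $N\sim\alpha^{-1}\Gamma(1-\alpha)H_0(\mu^\alpha g_0)\,t^{1+\alpha}$. Assumption 2 holds in probability with*
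$$\gamma_0=\frac{\mu\,m}{c_0},\qquad k_0(x,y)=\frac{2c_0\,k(x,y)}{\mu(x)\mu(y)},\qquad S\propto\mu^\alpha g_0H_0 .$$
*The graph obtained by merging multiple edges satisfies the hypotheses of Theorem 1(ii) in probability, with the same $\alpha$.*

By passing to almost surely convergent subsequences, Theorems 1 and 2 hold in probability for these graphs.

### 3.2. Examples

**Identifiable kernels.** If all kernels in $\mathcal K$ equal $1$ on the diagonal, taking $x=y$ in Assumption 4(b) gives $r\equiv1$. Suppose that $\mathcal K=\{\kappa_0\}$, where $\kappa_0$ is a strictly decreasing function of the distance. Then $\varphi$ is an isometry of a compact space into itself, and hence is onto. So Assumption 4(b) holds whenever $\{F_\eta\}$ is invariant under the isometries of $U$. This covers planted partitions, latent position models, and the scalar product on a compact set of positive unit vectors.

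The kernel may also be unknown. Take $U=[0,1]$ and $\kappa(u,v)=(1+|u-v|)^{-\beta}$, with $\beta$ in a compact subset of $(0,\infty)$. Then $1+|\varphi(x)-\varphi(y)|=(1+|x-y|)^{\theta}$ with $\theta=\beta_0/\beta$. The points $0,\frac12,1$ give $1+2^\theta=2(3/2)^\theta$, which forces $\theta=1$. So Assumption 4(b) holds for every family invariant under $u\mapsto1-u$.

**A large error.** Let $U=\{1,2\}$, $\kappa(u,u)=1$ and $\kappa(1,2)=\beta=e^{-L}$, with $L\ge1/\alpha$. Fit the model with this kernel and with $F$ uniform. Generate the data with the same kernel and $\nu(dw,\{u\})=c_u\rho_{\alpha,\tau_u}(dw)$. Choose $c_u$ and $\tau_u$ so that $m=(1,\beta)$ and $S=(\frac12,\frac12)$. This means $\mu=2(1+\beta^2,2\beta)$, $c_u=\mu(u)^{-\alpha}$ and $c_u\tau_u^{\alpha-1}=m(\{u\})$.

As shown in Section 4.5, the posterior of $\sigma$ concentrates on the minimizers of the divergence $\mathcal D(\sigma)$ between the two laws of stars. The event $\{J=1,V_1=2\}$ has probability at least $\alpha/4$ for the data. In the model its probability is at most $\beta^2+(2\beta)^\sigma/2\le2\beta^\sigma$. Hence
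$$\mathcal D(\sigma)\ge\alpha\sigma L/4-2\log2 .$$
At $\sigma=1/L$ we have $\pi_\alpha/\pi_\sigma\le L$ and $dS/dG_{\sigma,F}\le(1+e)/2$, so $\mathcal D(1/L)\le\log L+1$. Every minimizer therefore satisfies
$$\sigma\le\frac{4(\log L+3)}{\alpha L},$$
which tends to $0$ as $L\to\infty$. With a Dirichlet prior on $F$, the posterior for the same data concentrates at $\alpha$.

## 4. Proofs of the main results

### 4.1. Approximation of the likelihood

Write $\rho=\rho_{\sigma,\tau}$. Let $M_*$ be the sum of $w\delta_u$ over the isolated points, and let $M=M_*+\sum_{i\le N}w_i\delta_{u_i}$. The total rate in (1) is $\kappa(M,M)$. By the multivariate Mecke formula [12], as in [5, 17], the joint posterior is proportional to the prior times
$$s^N\prod_{i\le j}\kappa(u_i,u_j)^{n_{ij}}\;e^{-\kappa(M,M)}\;\mathsf P_s(dM_*)\prod_{i\le N}w_i^{D_i}\rho(dw_i)F(du_i).\tag{6}$$
Here $\mathsf P_s$ is the law of $\sum w\delta_u$ over a Poisson process with intensity $s\rho\otimes F$.

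Integrate out $s$, $w$ and $M_*$. This leaves a density $Z(\sigma,\tau,F,\kappa,u)$ with respect to the law under which the parameters follow the prior and the $u_i$ are independent draws from $F$.

Let $\lambda$ be the scaling of $p=\sum_ip_i\delta_{u_i}$, and put
$$\bar\Lambda=\sqrt{2D}\,\lambda,\qquad R=\frac1D\Big(\sum_i\sqrt{D_i}\Big)^2\in[1,N].$$
We also need
$$\psi(y)=\int(1-e^{-yw})\rho(dw)=\int_\tau^{\tau+y}z^{\sigma-1}dz,$$
$$\psi_j(y)=\int\frac{(yw)^je^{-yw}}{j!}\rho(dw)=\frac{\Gamma(j-\sigma)}{j!\,\Gamma(1-\sigma)}\,\frac{y^j}{(y+\tau)^{j-\sigma}} .$$

**Theorem 4.** *There are $c,C>0$, depending only on $K$ and $a$, with the following property. For every multigraph with $N\le cD$, and all $(\sigma,\tau,F,\kappa,u)$, we have $|\log(Z/\tilde Z)|\le CR$, where*
$$\tilde Z=c_{\mathcal G}\prod_{i\le j}\bar\kappa(u_i,u_j)^{n_{ij}}\;\big(b+F(\psi\circ\bar\Lambda)\big)^{-N-a}\prod_i\psi_{D_i}\big(\bar\Lambda(u_i)\big)$$
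*and $c_{\mathcal G}$ depends only on $a$, $b$ and the graph.*

The proof uses the following properties of scalings.

**Lemma 1.** *Let $p\in\mathcal P(U)$, and let $q$ be a measure with mass in $[\frac12,2]$. Suppose that they have scalings $\lambda$ and $\lambda'$. With $C$ depending only on $K$:*

*(i) $\lambda$ and $\lambda'$ take values in $[1/C,C]$.*

*(ii) $\sup|\log(\lambda'/\lambda)|\le C\|q-p\|$. In particular, the scaling of $p$ is unique.*

*(iii) If $q\in\mathcal P(U)$, then $|q(\log(\lambda'/\lambda))|\le C\|q-p\|^2$.*

*A scaling of $p$ exists if $p$ has finite support or $\kappa$ is continuous. For continuous kernels it depends continuously, in $C(U)$, on $(p,\kappa)$.*

*Proof.* (i) With $I=q(1/\lambda')$, equation (4) gives $I/K\le\lambda'\le KI$. Hence $q(U)/K\le I^2\le Kq(U)$.

(ii) By (i), we may assume that $\delta=\|q-p\|$ is small. Let $y=\lambda'/\lambda$, with infimum $y_-$ and supremum $y_+$. The function $\bar\kappa$ built from $\lambda$ satisfies $\bar\kappa p\equiv1$, and $\bar\kappa\ge c$ for some $c\in(0,1)$. Now
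$$y(u)=\int\frac{\bar\kappa(u,v)}{y(v)}q(dv)=(1+O(\delta))\int\frac{\bar\kappa(u,v)}{y(v)}p(dv).$$
The last integral lies between $c\,p(1/y)+(1-c)/y_+$ and $c\,p(1/y)+(1-c)/y_-$. Since $p(1/y)\ge1/y_+$,
$$y_+/y_-\le c+(1-c)\,y_+/y_-+O(\delta).$$
So $y_+/y_-=1+O(\delta)$, and the first display gives $y(u)^2=1+O(\delta)$.

(iii) By symmetry of $\kappa$,
$$p(y)=\iint\frac{\kappa(u,v)}{\lambda(u)\lambda'(v)}\,p(du)q(dv)=q(1/y).$$
With (ii) this gives $p(\log y)+q(\log y)=O(\delta^2)$. Also $|p(\log y)-q(\log y)|\le C\delta^2$.

For existence when $p=\sum p_i\delta_{u_i}$, minimize the coercive function $\frac12\sum p_ip_j\kappa(u_i,u_j)e^{z_i+z_j}-\sum p_iz_i$, and take $\lambda=\sum_j\kappa(\cdot,u_j)p_je^{z_j}$. Finally, suppose that $p_n\to p$ weakly and that continuous kernels $\kappa_n$ converge uniformly to $\kappa$. The scalings are equicontinuous by (4) and (i), and every limit point is a scaling of $p$. This gives existence and continuity. ∎

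*Proof of Theorem 4.* Let $\bar M=Dp/\bar\Lambda$ and $\Delta=M-\bar M$. By (4), $2\kappa\bar M=\bar\Lambda$, so
$$\kappa(M,M)=M(\bar\Lambda)-D/2+\kappa(\Delta,\Delta).$$
Let $P$ be the conditional posterior of $(s,w,M_*)$, whose normalizing constant is $Z$. Let $\tilde P$ be the law obtained by deleting the term $\kappa(\Delta,\Delta)$ from (6). By the Laplace functional of the Poisson process and the identity $\prod_i\lambda(u_i)^{D_i}=\prod_{i\le j}(\lambda(u_i)\lambda(u_j))^{n_{ij}}$, its normalizing constant is $\tilde Z$. Thus
$$dP/d\tilde P=(\tilde Z/Z)\,e^{-\kappa(\Delta,\Delta)},\qquad|\kappa(\Delta,\Delta)|\le K\|\Delta\|^2 .$$
It therefore suffices to show that the event $\{\|\Delta\|\le C\sqrt R\}$ has probability at least $\frac12$ under both laws. We use repeatedly that $N$ and $\sqrt D$ are at most $\sum_i\sqrt{D_i}=\sqrt{RD}$.

*Under $\tilde P$.* Here $w_i\sim\mathrm{Gamma}(D_i-\sigma,\bar\Lambda(u_i)+\tau)$. Since $\bar\Lambda\ge c\sqrt D$, this gives $\tilde E|w_i\bar\Lambda(u_i)-D_i|\le C\sqrt{D_i}$.

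Next, $s\sim\mathrm{Gamma}(N+a,\,b+F(\psi\circ\bar\Lambda))$. Given $s$, the points of $M_*$ have intensity $se^{-w\bar\Lambda(u)}\rho(dw)F(du)$. From $ze^{-z}\le1-e^{-z}$ we get $\tilde EM_*(\bar\Lambda)\le N+a$. Hence $\tilde E\|\Delta\|\le C\sqrt R$, and Markov's inequality applies.

*Under $P$: the observed vertices.* Put $\Lambda=2\kappa M$ and $Y_i=w_i(\Lambda(u_i)+\tau)$. The conditional density of $w_i$ is proportional to $w_i^{D_i-\sigma-1}e^{-\tau w_i-\kappa(M,M)}$, and $\partial_{w_i}\kappa(M,M)=\Lambda(u_i)$. For a polynomial $\phi$ in $w_i$, integration by parts under this conditional law gives
$$E[(Y_i-D_i+\sigma)\phi]=E[w_i\,\partial_{w_i}\phi].$$
Taking $\phi=1$ gives $EY_i=D_i-\sigma$. Since $w_i\partial_{w_i}Y_i=Y_i+2\kappa(u_i,u_i)w_i^2\le2Y_i$, taking $\phi=Y_i$ gives $\mathrm{Var}\,Y_i\le2(D_i-\sigma)$. Moreover $2(\sum w_i)^2/K\le\sum Y_i$, so $E\sum w_i\le C\sqrt D$. Altogether,
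$$E\sum_i|w_i\Lambda(u_i)-D_i|\le C\sqrt{RD}.\tag{7}$$

*Under $P$: the isolated points.* Fix $w_1,\dots,w_N$, and let $V(s)=\int e^{-\kappa(M,M)}\mathsf P_s(dM_*)$. Adding a point $(w,u)$ increases $\kappa(M,M)$ by $z=w\Lambda(u)+w^2\kappa(u,u)$. As $s$ grows, $M_*$ is a pure jump process of finite variation, so the compensation formula gives
$$-V'(s)=\iint e^{-\kappa(M,M)}(1-e^{-z})\,\rho(dw)F(du)\,\mathsf P_s(dM_*).$$
By the Mecke formula and $w\Lambda(u)+2w^2\kappa(u,u)\le2z$,
$$\int M_*(\Lambda)e^{-\kappa(M,M)}d\mathsf P_s\le s\iint e^{-\kappa(M,M)}\,2ze^{-z}\,\rho(dw)F(du)\,d\mathsf P_s\le-2sV'(s).$$
Integrate against $s^{N+a-1}e^{-bs}ds$ and then by parts. This yields
$$E\,M_*(\Lambda)\le2(N+a).\tag{8}$$

*Conclusion.* Let $q=\Lambda M/D$. By construction, $\lambda'=\Lambda/\sqrt{2D}$ is a scaling of $q$. By (7) and (8), with $P$-probability at least $\frac12$,
$$\|q-p\|\le C\sqrt{R/D}\le C\sqrt{N/D}.$$
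The right-hand side is at most $\frac12$ if $c$ is small. On this event Lemma 1 gives
$$\|\Delta\|=\sqrt{D/2}\,\|q/\lambda'-p/\lambda\|\le C\sqrt R.\qquad∎$$

We use Theorem 4 in the following form. The quantity
$$B=c_{\mathcal G}\prod_{i\le j}\bar\kappa(u_i,u_j)^{n_{ij}}\prod_i\big(1+\tau/\bar\Lambda(u_i)\big)^{-D_i}\tag{9}$$
depends on $(\tau,\kappa,u)$, but not on $(\sigma,F)$.

**Lemma 2.** *Suppose that $N\to\infty$, $N/D\to0$ and $\log D=o(N)$. Fix $\varepsilon\in(0,1)$. Uniformly in $\sigma\in[\varepsilon,1)$ and in the other arguments,*
$$Z=B\,e^{N\ell_t(\sigma)+O(R)+o(N)}\prod_i\frac{\lambda(u_i)^\sigma}{F(\lambda^\sigma)}.\tag{10}$$
*For $\sigma\le\varepsilon$ and large $t$, with $C$ independent of $\varepsilon$,*
$$Z\le B\,(C\varepsilon)^N\prod_iD_i^K.\tag{11}$$
*Under Assumption 1 we have moreover $\sum_i\log D_i=O(N)$ and $R=o(N)$.*

*Proof.* For $\sigma\ge\varepsilon$,
$$\psi_j(y)=\sigma^{-1}\pi_\sigma(j)(1+\tau/y)^{-j}(y+\tau)^\sigma,\qquad\sigma\big(b+F(\psi\circ\bar\Lambda)\big)=(1+o(1))F(\bar\Lambda^\sigma).$$
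The remaining power $-a$ in $\tilde Z$ contributes $e^{O(\log D)}$. This proves (10).

For $\sigma\le\varepsilon$, let $y=\inf\bar\Lambda$. For large $t$,
$$\psi(y)=(\tau+y)^\sigma\int_{\tau/(\tau+y)}^1z^{\sigma-1}dz\ge\frac{(\tau+y)^\sigma}{2\varepsilon}.$$
Also $\bar\Lambda\le Cy$, $\Gamma(j-\sigma)/(j!\,\Gamma(1-\sigma))\le j^K$ and $R\le N$. This proves (11).

The equation $\ell_t'(\hat\alpha_t)=0$ reads $N/\hat\alpha_t=\sum_i\sum_{k<D_i}(k-\hat\alpha_t)^{-1}$, and the right-hand side is at least $\sum_i\log D_i$. So at most $CN/\log L$ degrees exceed a given $L>1$. By the Cauchy–Schwarz inequality,
$$R/N\le2LN/D+2C/\log L .$$
Let $t\to\infty$ and then $L\to\infty$. ∎

### 4.2. Proofs of Proposition 1 and Theorem 1(i)

We have $\pi_\sigma(j)\le j^{-1-\sigma}$ for all $\sigma\in(0,1)$, and $\pi_\sigma(j)\ge cj^{-1-\sigma}$ on compact subsets of $(0,1)$. Furthermore,
$$-\ell_t''(\sigma)=\frac1{\sigma^2}+\frac1N\sum_i\sum_{k<D_i}\frac1{(k-\sigma)^2}\tag{12}$$
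is at least $1$, and is bounded on compact subsets uniformly in $t$.

*Proof of Proposition 1.* Condition on $(\tau,F,\kappa,u)$. The product in (10) is $e^{O(N)}$. Under Assumption 1 we therefore have $Z\ge Be^{-CN}$ for $\sigma$ near $\alpha$. Comparison with (11), for a small $\varepsilon$, proves (i).

For (ii), let $\bar L=N^{-1}\sum\log D_i$ and $\varepsilon<1$. Then $\ell_t\le-(1+\varepsilon)\bar L$ on $(\varepsilon,1)$, and $\ell_t\ge-(1+\varepsilon/2)\bar L-C$ on $(\varepsilon/4,\varepsilon/2)$. Since $\bar L\to\infty$, the claim follows from (10). ∎

*Proof of Theorem 1(i).* We use an identity of Cifarelli and Regazzini [7]. If $F$ is a Dirichlet process with base measure $\beta$, and $h$ is bounded away from $0$ and $\infty$, then
$$E\,F(h)^{-\beta(U)}=e^{-\beta(\log h)}.$$
Indeed, both sides equal $Ee^{-\xi(h-1)}$, where $\xi$ is a gamma process with shape measure $\beta$.

When the $u_i$ are sampled from $F$, the law of $F$ given $u$ is Dirichlet with $\beta=H+\sum_i\delta_{u_i}$. The function $h=\lambda^\sigma$ does not depend on $F$, and $|\log h|\le C$. Hence
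$$E\Big[\prod_i\frac{\lambda(u_i)^\sigma}{F(\lambda^\sigma)}\,\Big|\,u\Big]\in[1/C,C].$$

Now condition on $(\tau,\kappa,u)$ and integrate out $F$. Up to a common factor, the posterior density of $\sigma$ with respect to its prior is $e^{N\ell_t(\sigma)+o(N)}$ on $[\varepsilon,1)$, and at most $(C\varepsilon)^N$ elsewhere. Both estimates are uniform in the conditioning.

By (12), $\ell_t(\sigma)\le\ell_t(\hat\alpha_t)-(\sigma-\hat\alpha_t)^2/2$. The prior charges every neighbourhood of $\alpha$, so the normalizing constant is at least $e^{N\ell_t(\hat\alpha_t)-o(N)}$. Finally $\ell_t(\hat\alpha_t)\ge-C$, so choosing $\varepsilon$ small completes the proof. ∎

### 4.3. Proof of Theorem 1(ii)

The binary posterior is a mixture of multigraph posteriors over the unobserved multiplicities. Let $\tilde D_i\ge D_i$ be the degrees of the unobserved multigraph, and let $E$ denote expectation under the binary posterior. We claim that
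$$E\sum_i\log(\tilde D_i/D_i)=o(N).\tag{13}$$

Split $\Lambda(u_i)=\Lambda_i^++\Lambda_i^-$, where $\Lambda_i^+=2\sum_{j:A_{ij}>0}\kappa(u_i,u_j)w_j$. A Poisson variable with mean $z$, conditioned to be positive, has mean at most $1+z$. So, given all variables other than the multiplicities, $\tilde D_i$ has mean at most $D_i+w_i\Lambda_i^+$.

Sum out the multiplicities. The conditional density of $w_i$ is then proportional to $w_i^{-1-\sigma}e^{-\tau w_i}$, times $e^{-z}$ for each absent edge and $1-e^{-z}$ for each present edge at $i$, where $z$ is the rate of that edge. Integration by parts and $z/(e^z-1)\le1$ give
$$E[w_i(\Lambda_i^-+\tau)]\le D_i+K.$$
Thus $X_i=w_i\Lambda_i^-/D_i$ has mean at most $1+K$, and $T=\sum_iw_i$ has mean at most $CD\le CN^2$.

Let $\beta_i=\Lambda_i^+/\Lambda(u_i)$. Then $\beta_i\le K^2\sum_{j:A_{ij}>0}w_j/T$, so $\sum_i\beta_i\le K^2D_{\max}$. We bound the conditional mean of $\log(\tilde D_i/D_i)$ by Jensen's inequality.

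- If $\beta_i\le\frac12$, it is at most $\log(1+2\beta_iX_i)\le\sqrt{2\beta_iX_i}$.
- There are at most $2K^2D_{\max}$ other vertices, and for them it is at most $\log(1+2KT^2)$.

By the Cauchy–Schwarz and Jensen inequalities, the left-hand side of (13) is at most $C\sqrt{ND_{\max}}+CD_{\max}\log N=o(N)$.

So there is $\epsilon_t\to0$ such that $\sum_i\log(\tilde D_i/D_i)\le\epsilon_tN$ with posterior probability tending to one. Every sequence of multigraphs obeying this bound satisfies Assumption 1 with the same $\alpha$. Indeed, $\log D$ increases by at most $\epsilon_tN$, and $\ell_t'$ changes by $O(\epsilon_t)$ on compact sets, while $\ell_t''\le-1$. Part (i) therefore holds uniformly over these multigraphs, which proves (ii). ∎

### 4.4. Proof of Theorem 2

By Lemma 1, $\Phi$ is continuous on the compact space $\mathcal P(X\times U)\times\mathcal K$. Let $\Psi_L$ be (5) with the sum restricted to $j\le L$. It is defined for all $\gamma\in\mathcal P(X\times U)$ and is jointly continuous. When $\gamma$ has first marginal $\gamma_0$,
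$$|\Psi-\Psi_L|\le C\epsilon_L,\qquad\epsilon_L=\sum_{j>L}\pi_\alpha(j).$$
Since $\mathrm{KL}(\pi_\alpha\|\pi_\sigma)\to\infty$ at both ends of $(0,1)$, the set $\mathcal L$ is nonempty and compact.

*Step 0: localization of $\sigma$.* Taking $f\equiv1$ in (3) shows that the degree distribution converges to $\pi_\alpha$. As $\pi_\sigma(j)\le1-\sigma$ for $j\ge2$, we have $\ell_t(\sigma)\le(1-\alpha+o(1))\log\varepsilon$ for $\sigma>1-\varepsilon$. Arguing as for Proposition 1(i), we may restrict $\sigma$ to an interval $[\varepsilon,1-\varepsilon]$. We take it large enough to contain all maximizers of $\Psi$.

On this interval, (12) converges uniformly to the second derivative of $\mathrm{KL}(\pi_\alpha\|\pi_\sigma)$. Since $\ell_t'(\hat\alpha_t)=0$ and $\hat\alpha_t\to\alpha$, it follows that $\ell_t(\sigma)-\ell_t(\hat\alpha_t)\to-\mathrm{KL}(\pi_\alpha\|\pi_\sigma)$ uniformly. By (10), the posterior density with respect to the prior times $H^N(du)$ is proportional to
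$$B\exp\big\{-N\,\mathrm{KL}(\pi_\alpha\|\pi_\sigma)+o(N)\big\}\prod_ig(u_i),\qquad g=\frac{dG_{\sigma,F}}{dH}\in[1/C,C].\tag{14}$$

*Step 1: the scale $D$.* The functions $\log\bar\kappa$ form a bounded equicontinuous family. They can therefore be approximated uniformly by step functions on one finite partition of $U$. Applying (2) to the indicators of its cells gives, uniformly in $(u,\kappa)$,
$$D^{-1}\sum_{i,j}A_{ij}\log\bar\kappa(u_i,u_j)=\Phi(\gamma_t,\kappa)+o(1).$$
The last product in (9) is $e^{O(\sqrt D)}$, and $N=o(D)$. So (14) is proportional to $\exp\{\frac D2(\Phi(\gamma_t,\kappa)+o(1))\}$.

Fix $(\gamma^*,\kappa^*)\in\mathcal M$ and a neighbourhood of it. Partition $X$ and $U$ into finitely many small cells, those of $X$ having $\gamma_0$-null boundaries. Since $\max p_i\to0$, we can assign a cell of $U$ to each vertex so that the $p$-mass of every product cell converges to its $\gamma^*$-mass. Let each $u_i$ range over a small ball centred at a point of its cell, and let $\kappa$ be close to $\kappa^*$. These configurations have mass at least $c^N=e^{-o(D)}$, and for large $t$ they put $(\gamma_t,\kappa)$ in the given neighbourhood.

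The first marginal of $\gamma_t$ converges to $\gamma_0$. By compactness, $\Phi(\gamma_t,\kappa)$ is therefore eventually bounded away from $\Phi(\gamma^*,\kappa^*)$, and below it, outside any open $O'\supset\mathcal M$. Hence
$$\Pi\big((\gamma_t,\kappa)\in O'\mid\mathcal G_t\big)\to1.\tag{15}$$

*Step 2: the scale $N$.* The error $o(D)$ in Step 1 may be much larger than $N$. We remove it by conditioning.

Fix $L$. Let $I$ be the set of vertices of degree at most $L$ whose neighbours all have degree larger than $L$. There are no edges or loops inside $I$. Apply (3) with $f_l=\mathbf 1\{D_l>L\}$, noting that $\sum_{D_l\le L}p_l\le LN/D\to0$. This shows that $I$ contains all but $o(N)$ of the vertices of degree at most $L$. In particular $|I^c|=(\epsilon_L+o(1))N$.

Condition on $\tau$, $\kappa$ and $(u_i)_{i\notin I}$. Give all vertices of $I$ one fixed feature, and mark with $\circ$ the objects attached to this reference configuration. For all values of $(u_i)_{i\in I}$ we have $\|p-p^\circ\|\le2LN/D$. By Lemma 1(ii) and (iii),
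$$\sup\Big|\log\frac\lambda{\lambda^\circ}\Big|=O\Big(\frac{LN}D\Big),\qquad\sum_iD_i\log\frac{\lambda(u_i)}{\lambda^\circ(u_i)}=O\Big(\frac{L^2N^2}D\Big)=o(N).$$
So replacing $\bar\kappa$ by $\bar\kappa^\circ$ and $g$ by $g^\circ$ changes (14) by a factor $e^{o(N)}$. The last product in (9) differs from its reference value by a factor $e^{O(LN/\sqrt D)}=e^{o(N)}$.

After these replacements, each $u_i$ with $i\in I$ enters only through $g^\circ(u_i)\prod_l\bar\kappa^\circ(u_i,u_l)^{A_{il}}$, and can be integrated out separately. Let $u_{\partial i}$ list the features of the neighbours of $i$, with multiplicity. The conditional posterior density of $(\sigma,f)$, with respect to its prior, is proportional to
$$\exp\Big\{-N\,\mathrm{KL}(\pi_\alpha\|\pi_\sigma)+\sum_{i\in I}h^\circ_{D_i}(u_{\partial i})+O(\epsilon_LN)+o(N)\Big\},\tag{16}$$
where the constant in $O(\cdot)$ does not depend on $L$.

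For a continuous symmetric $h$ on $U^j$, we have uniformly in $u$
$$\frac1N\sum_{i:D_i=j}h(u_{\partial i})-\pi_\alpha(j)\int S(dx)\int h(v)\prod_{l=1}^jk_0(x,y_l)\gamma_t(dy_l,dv_l)\to0.$$
For $h=\phi^{\otimes j}$ with $0\le\phi\le1$, this is (3). By polarization and the Stone–Weierstrass theorem, such functions span a dense subspace of the continuous symmetric functions. The convergence therefore holds uniformly over compact sets of functions $h$, and in particular over the family of the $h_j$. So the exponent in (16) equals
$$N\{\Psi_L(\sigma,f;\gamma_t^\circ,\kappa)+O(\epsilon_L)+o(1)\},\tag{17}$$
uniformly in the conditioning.

*Step 3: conclusion.* Put $\Xi_L=\max\Psi_L(\cdot\,;\gamma,\kappa)-\Psi_L$, the maximum being over $[\varepsilon,1-\varepsilon]\times\mathcal F$. Define $\Xi$ from $\Psi$ in the same way. On the compact set of points outside $O$ with $(\gamma,\kappa)\in\mathcal M$, the function $\Xi$ is continuous and positive, hence at least some $4c>0$. Choose $L$ so large that $\Xi_L\ge3c$ on this set, and that the term $O(\epsilon_L)$ in (17) is at most $c/4$ in absolute value. By compactness there is an open $O'\supset\mathcal M$ such that $\Xi_L>2c$ at every point outside $O$ with $(\gamma,\kappa)\in O'$.

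By uniform continuity and the support conditions, the prior mass of $\{(\sigma,f):\Xi_L\le c/4\}$ is bounded below uniformly in $(\gamma,\kappa)$. By (17), the conditional posterior probability of $\{\Xi_L(\sigma,f;\gamma^\circ_t,\kappa)\ge c\}$ is therefore at most $e^{-N(c/4-o(1))}$. Since $\|\gamma_t-\gamma_t^\circ\|\to0$, we obtain $\Pi(\Xi_L(\sigma,f;\gamma_t,\kappa)>2c\mid\mathcal G_t)\to0$. Together with (15), this proves the theorem. ∎

### 4.5. Proof of Theorem 3

We only use functions $\chi$ that do not depend on $w$ near $w=0$, so Proposition 2 applies with $X=U$ and $k=\kappa_0$. The measure $\gamma_0$ has full support. Its scaling is $\lambda_0=\mu/\sqrt{2c_0}$, and $k_0(x,y)=\kappa_0(x,y)/(\lambda_0(x)\lambda_0(y))$.

Distinct rows $\kappa_0(x,\cdot)$ and $\kappa_0(x',\cdot)$ are never proportional. Otherwise the map sending $x$ to $x'$ and fixing all other points would contradict Assumption 4(b).

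*The first stage.* Both $k_0(x,y)$ and $\bar\kappa(u,v)$ are probability densities with respect to $\gamma\otimes\gamma$. Hence
$$\Phi(\gamma,\kappa)\le\iint k_0\log k_0\,d\gamma_0\,d\gamma_0,$$
with equality exactly when the two densities agree. The diagonal coupling with $\kappa=\kappa_0$ gives equality.

So if $(\gamma,\kappa)\in\mathcal M$, continuity gives $\bar\kappa(u,v)=k_0(x,y)$ for all $(x,u)$ and $(y,v)$ in the support of $\gamma$. For each $x\in U$, choose $\varphi(x)$ with $(x,\varphi(x))$ in this support. Assumption 4(b), applied with $r=(\lambda\circ\varphi)/\lambda_0$, shows that $\kappa=\kappa_0$, that $\lambda\circ\varphi=\lambda_0$ and that $\varphi$ is a symmetry. Two bijections cannot differ at exactly one point, so the choice of $\varphi$ was unique. Thus $\gamma=(\mathrm{id},\varphi)_*\gamma_0$.

A symmetry transports both laws of stars and preserves $\{F_\eta\}$. It therefore suffices to solve the second stage for $\varphi=\mathrm{id}$.

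*The second stage.* For $G\in\mathcal P(U)$, let $Q_G$ be the law of a star with $J\sim\pi_\alpha$, $u\sim G$ and $V_l\sim k_0(u,v)\gamma_0(dv)$. With $G_{\sigma,\eta}\propto\mu^\sigma F_\eta$, the second stage minimizes
$$\mathcal D(\sigma,\eta)=\mathrm{KL}(\pi_\alpha\|\pi_\sigma)+\mathrm{KL}(Q_S\|Q_{G_{\sigma,\eta}}).$$

Let $G_0=G_{\alpha,\eta_0}$. For $h\in C(U)$ and $u\sim G_0$, put
$$Th=E[h(u)\mid J,V],\qquad |h|_*^2=E(Th)^2 .$$
Then $dQ_G/dQ_{G_0}=T(dG/dG_0)$.

The seminorm $|\cdot|_*$ is a norm. Indeed, $Th=0$ implies by continuity that $\int h(u)\prod_{l\le j}k_0(u,v_l)\,G_0(du)=0$ for all $j\geq1$ and all $v$. The functions $k_0(\cdot,v)$ are positive and separate points, so they generate a dense subalgebra of $C(U)$. As $G_0$ has full support, $h=0$.

If $\chi=0$, then $S=G_0$, and $\mathcal D$ vanishes only at $(\alpha,\eta_0)$. This proves (i).

*Choice of $\mu$.* Let $\mathcal E$ be the span of $1$ and of the $d$ functions $\partial_{\eta_k}\log f_\eta$ at $\eta_0$. We claim that there are arbitrarily small $h_1\in C(U)$ with
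$$\log\kappa_0\big((1+h_1)F_{\eta_0}\big)\notin\mathcal E.\tag{18}$$

Suppose not. For $h\in C(U)$, put $b_h=\kappa_0(hF_{\eta_0})/\kappa_0F_{\eta_0}$. Then $\log(1+zb_h)\in\mathcal E$ for all small $z$. Differentiating at $z=0$ shows that every power of $b_h$ lies in $\mathcal E$. The functions $b_h$ form a linear space, so by polarization $\mathcal E$ contains the algebra they generate. This algebra contains the constants, and it separates points because no two rows of $\kappa_0$ are proportional. Since $\mathcal E$ is closed, $\mathcal E=C(U)$. This is impossible, because $\dim\mathcal E\le d+1<\dim C(U)$.

Fix a small $h_1$ satisfying (18). From now on take $m=\tau_0^{\alpha-1}(1+h_1)F_{\eta_0}$. This fixes $\mu$, $\gamma_0$, $k_0$ and $G_0$, and $\log\mu\notin\mathcal E$.

*Choice of $S$.* Let $e_0$ be $\log\mu$, and let $e=(e_1,\dots,e_d)$ be $\nabla_\eta\log f_\eta$ at $\eta_0$, each centred under $G_0$. The $e_k$ with $k\ge1$ are linearly independent, by Assumption 4(a) and because $H(\partial_{\eta_k}f_\eta)=0$. By (18), $e_0$ is not in their span. So there is $\theta\in\mathbb R^d$ such that $h=e_0-\theta\cdot e$ is nonzero and orthogonal to $e_1,\dots,e_d$ for $|\cdot|_*$. For a small real $\zeta$, take $S=(1+\zeta h)G_0$.

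Write $x=\sigma-\alpha$ and $y=\eta-\eta_0+x\theta$. In $C(U)$,
$$dG_{\sigma,\eta}/dG_0=1+xh+y\cdot e+o(|x|+|y|).$$
Also $z\log(z/z')-z+z'\sim(z-z')^2/2$ as $z,z'\to1$. Let $I_\alpha>0$ be the Fisher information of $\pi_\sigma$ at $\alpha$. Then
$$2\mathcal D(\sigma,\eta)=I_\alpha x^2+(\zeta-x)^2|h|_*^2+|y\cdot e|_*^2+o(\zeta^2+x^2+|y|^2).\tag{19}$$

The minimum of $\mathcal D$ is $O(\zeta^2)$, and for $\zeta=0$ its only zero is $(\alpha,\eta_0)$. By compactness, all minimizers tend to this point as $\zeta\to0$. The quadratic form in (19) is positive definite in $(x,y)$. So the minimizers satisfy $|x|+|y|=O(\zeta)$, and then
$$\sigma-\alpha=\frac{|h|_*^2}{I_\alpha+|h|_*^2}\,\zeta+o(\zeta).\tag{20}$$

*Construction of $\chi$.* Put
$$\chi(w,u)=\zeta h(u)\mathbf 1\{w\le\varepsilon/2\}+h_2(u)\mathbf 1\{\varepsilon/2<w\le\varepsilon\},$$
where $h_2$ is determined by $\int w\chi(w,u)\rho_{\alpha,\tau_0}(dw)=\tau_0^{\alpha-1}h_1(u)$. By Proposition 2, the law $P_\chi$ has the chosen $m$ and $S$, it has sparsity exponent $\alpha$, and $\hat\alpha_t\to\alpha$.

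Choosing first $h_1$ and then $\zeta\ne0$ small gives $|\chi|\le\varepsilon$. By (20), all points of $\mathcal L$ have $\sigma-\alpha$ bounded away from zero, with the sign of $\zeta$. Theorem 2 now gives (ii). ∎

### 4.6. Proof of Proposition 2

Let $(\omega_i,x_i)$ be the points of the Poisson process. For a small $\varepsilon>0$, call a point a *hub* if $\omega_i>\varepsilon$. With probability tending to one there are at most $C_\varepsilon t$ hubs. By Chebyshev's inequality, $t^{-1}\sum\omega_i\delta_{x_i}\to m$ in probability. The same sum over the hubs converges to a measure $m_\varepsilon$ with $\|m-m_\varepsilon\|\le C\varepsilon^{1-\alpha}$.

*Edges.* We claim that, with $f$ and $f'$ ranging over $[0,1]$-valued functions of the points,
$$\sup_{f,f'}\Big|\sum_{i,j}\big(A_{ij}-2\omega_i\omega_jk(x_i,x_j)\big)f_if'_j\Big|=o_P(t^2).\tag{21}$$
The pairs containing a non-hub contribute at most $Ct^2\varepsilon^{1-\alpha}+O(t)$ in expectation. For pairs of hubs it suffices to consider $\{0,1\}$-valued functions, of which there are $e^{O(t)}$. For each choice, given the points, the sum is a centred combination of independent Poisson variables, with coefficients in $[0,2]$ and total mean $O(t^2)$. By Bernstein's inequality, a deviation $\delta t^2$ has probability at most $2e^{-ct^2}$. A union bound, followed by $\varepsilon\to0$, proves (21).

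Taking $f'\equiv1$ gives $\sum_i|D_i-t\omega_i\mu(x_i)|=o_P(t^2)$. This yields $D\sim c_0t^2$ and $\sum p_i\delta_{x_i}\to\gamma_0$, and together with (21) it yields (2). Since $\sum\omega_i^2=O_P(t)$, it also gives $D_{\max}=o_P(D)$.

*Stars.* Fix $j$, and let $T_j(f)=\sum_{i:D_i=j}\prod_lf_l^{A_{il}}$. For a non-hub $i$, let $D_i'$ be its number of edges to hubs. Let $T_j'(f)$ be the sum of $\prod_{l\text{ hub}}f_l^{A_{il}}$ over the non-hubs with $D_i'=j$. Put
$$\Lambda_f(x)=2\sum_{l\text{ hub}}\omega_lk(x,x_l)f_l .$$
Then $\Lambda_1/t\to\mu_\varepsilon=2km_\varepsilon$ uniformly, in probability.

The difference $|T_j(f)-T'_j(f)|$ is at most the number of hubs plus the number of non-hubs with $D_i'\le j$ and $D_i>D_i'$. Given the hubs, the latter number has mean at most
$$Ct\int_0^\varepsilon P\big(\mathrm{Poisson}(ctw)\le j\big)\,(tw\varepsilon^{1-\alpha}+w^2)\,w^{-1-\alpha}dw\le C\varepsilon^{1-\alpha}t^{1+\alpha},$$
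with constants independent of small $\varepsilon$.

Given the hubs, the non-hubs marked with their edges to hubs form a Poisson process. So $T'_j(f)$ is a Poisson integral of a $[0,1]$-valued function. Its mean is
$$t\int_{w\le\varepsilon}e^{-w\Lambda_1}\frac{(w\Lambda_f)^j}{j!}\,d\nu=t^{1+\alpha}\Big\{\frac{\Gamma(j-\alpha)}{j!}\int\Big(\frac{\Lambda_f}{\Lambda_1}\Big)^j\mu_\varepsilon^\alpha g_0\,dH_0+o_P(1)\Big\}$$
uniformly in $f$, by the substitution $w=z/\Lambda_1(x)$ and dominated convergence.

A deviation $\delta t^{1+\alpha}$ from this mean has probability at most $2e^{-ct^{1+\alpha}}$. There are only $e^{O(t)}$ functions on the hubs with values in a fixed finite grid. Moving $f$ by at most $\delta$ changes $T'_j(f)$ by at most $j\delta T'_j(1)$. Hence $T_j'(f)$ differs from its mean by $o_P(t^{1+\alpha})$, uniformly in $f$.

Moreover $\Lambda_f(x)/\Lambda_1(x)=\sum_lp_lk_0(x,x_l)f_l+O(\varepsilon^{1-\alpha})+o_P(1)$, uniformly in $x$ and $f$. Letting $\varepsilon\to0$ gives, uniformly in $f$,
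$$\frac{T_j(f)}{t^{1+\alpha}}=\frac{\Gamma(j-\alpha)}{j!}H_0(\mu^\alpha g_0)\int\Big(\sum_lp_lk_0(x,x_l)f_l\Big)^jS(dx)+o_P(1).\tag{22}$$

*Large degrees.* A point with sociability $w$ has expected degree at most $z=C(tw+w^2)$. Therefore
$$E\sum_iD_i^{\alpha/2}\le t\int\min(z,z^{\alpha/2})\,d\nu\le Ct^{1+\alpha}.\tag{23}$$
We may thus sum (22) over $j$ with $f\equiv1$. This gives the asymptotics of $N$, and then (3). By (23) the log-degrees are uniformly integrable, so $\ell_t(\sigma)\to\sum_j\pi_\alpha(j)\log\pi_\sigma(j)$. These functions are concave and the limit is maximal only at $\alpha$. Hence $\hat\alpha_t\to\alpha$.

*Merging multiple edges.* Average (3) over independent fair $\{0,1\}$-valued variables $f_l$. Since $\max p_l\to0$, the second term tends to $\pi_\alpha(j)2^{-j}$. So all but $o_P(N)$ of the vertices of degree $j$ have $j$ distinct neighbours. The merged graph therefore has the same limiting degree distribution, and it inherits (23). As $\pi_\alpha$ has infinite mean, it satisfies Assumption 1.

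Apart from a loop, the merged degree of a point with sociability $w$ is Poisson with mean at most $Ct\min(w,w^\alpha)$. So the sum of the $(2/\alpha)$-th powers of the merged degrees has mean $O(t^{1+2/\alpha})$. The largest merged degree is thus $O_P(t^{1+\alpha/2})=o_P(N/\log N)$. ∎
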